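# A Short Proof of the Superlinear Convergence of the Adaptive Multi-step Levenberg–Marquardt Method

Claude

*Autonomous unpublished manuscript*

**Abstract** Fan, Huang and Pan proved that their adaptive multi-step Levenberg–Marquardt (LM) method converges superlinearly if the iterates approach the solution set and stay near a solution around which the Jacobian is Lipschitz continuous and a local error bound holds. We give a short, self-contained proof under the same assumptions and for the same range of parameters. It uses no singular value decomposition, no matrix perturbation theory and no information on the rank of the Jacobian. One estimate of the residual at the trial point gives both the boundedness of the LM parameter and the convergence rate. The proof also shows that, from some iteration on, every step is accepted and every Jacobian is used the maximal number of times.

**Keywords** Nonlinear equations · Levenberg–Marquardt method · Local error bound · Superlinear convergence

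**Mathematics Subject Classification** 65H10 · 65K05 · 90C30

## 1 Introduction

Let $F:R^n\to R^m$ be continuously differentiable with Jacobian $J$, and let $X^*$ be the solution set of

$$F(x)=0. \tag{1.1}$$

We write $F_k=F(x_k)$ and $J_k=J(x_k)$, and use the 2-norm throughout. Methods of Levenberg–Marquardt (LM) type obtain a trial step $d_k$ at $x_k$ from

$$(G_k^TG_k+\lambda_kI)\,d_k=-G_k^TF_k, \tag{1.2}$$

where $\lambda_k>0$ and $G_k$ is $J_k$ or an approximation of it.

For $G_k=J_k$ and $\lambda_k=\|F_k\|^2$, Yamashita and Fukushima [15] obtained quadratic convergence under a local error bound, a condition that allows nonisolated solutions. Fan and Yuan [9] used the singular value decomposition (SVD) to treat $\lambda_k=\|F_k\|^\delta$ with $1\le\delta\le2$. Their separation of singular directions is still in use; see, for example, [5].

Using one Jacobian for several steps goes back to Shamanskii [13]. LM methods of this kind were analysed under the error bound by Fan [6, 7] and by Chen and Ma [4]. A related method was analysed under nonsingularity by Liu, Luo and Lui [12]. In the adaptive method of Fan, Huang and Pan [8], the ratio

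$$r_k=\frac{Ared_k}{Pred_k}=\frac{\|F_k\|^2-\|F(x_k+d_k)\|^2}{\|F_k\|^2-\|F_k+G_kd_k\|^2} \tag{1.3}$$

decides whether the current Jacobian is kept. Their main result [8, Theorem 3.7] says that, under Assumptions 3.1–3.3 below, $s$ steps with one Jacobian reduce the error with order $s+1$.

The only proof of this result that we know is the original one. It first bounds the LM parameter through a trust region subproblem. It then uses a constant rank theorem of Behling and Iusem [3], the SVDs of two Jacobians and a perturbation bound for singular values [14]. These enter a simultaneous induction on $\|d_k\|$ and $\|F_k+G_kd_k\|$, whose first two cases are taken from [6].

Our proof needs none of these tools. Under the same assumptions, if $G_k$ was evaluated at $x_{k_i}$, we show that

$$\|F(x_k+d_k)\|=O\big((\|F_{k_i}\|+\lambda_k)\,\|d_k\|\big). \tag{1.4}$$

This estimate comes from one inner product and requires no upper bound on $\lambda_k$. We use it first to show that $r_k\to1$, which bounds the LM parameter, and then to obtain the rate.

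Several ingredients have precedents. The comparison argument that bounds the step is from [15] and is also used in [8]. Multiplying one-step contraction factors is the classical way to analyse Shamanskii's method. The idea behind (1.4), that $J^TF$ inherits an error bound from $F$, goes back at least to Fischer [10]; see [2, 11] for related analyses of the one-step method. The closest argument we know is that of Ahookhosh et al. [1, Proposition 4], where the Jacobian is evaluated at every step, the coefficients in the LM parameter are bounded by assumption, and there is no acceptance test. What we add is to apply this idea to $G_k^TF$ with the old Jacobian $G_k$, and to observe that the resulting estimate also controls the ratio test.

Section 2 recalls the algorithm, Sect. 3 contains the proof, and Sect. 4 concludes.

## 2 The Adaptive Multi-step LM Algorithm

The method of [8] can be stated as follows.

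**Algorithm 1** Choose $x_1\in R^n$, an integer $t\ge1$, and constants

$$0<c_2<1<c_1,\quad 0<p_0<p_2<p_1<p_3<1,\quad 1\le\delta\le2,\quad \mu_1>\mu_{\min}>0.$$

Start with $k=i=k_1=1$, $G_1=J_1$ and $\lambda_1=\mu_1\|F_1\|^\delta$. While $J_{k_i}^TF_{k_i}\ne0$, repeat these steps.

1. Compute $d_k$ from (1.2) and $r_k$ from (1.3).
2. Put $x_{k+1}=x_k+d_k$ if $r_k\ge p_0$, and $x_{k+1}=x_k$ otherwise.
3. Put
$$\mu_{k+1}=\begin{cases}c_1\mu_k,& r_k<p_2,\\ \mu_k,& p_2\le r_k\le p_3,\\ \max\{c_2\mu_k,\mu_{\min}\},& r_k>p_3.\end{cases}$$
4. If $r_k\ge p_1$ and $k-k_i+1<t$, keep $G_{k+1}=G_k$ and $\lambda_{k+1}=\lambda_k$. Otherwise put $G_{k+1}=J_{k+1}$, $\lambda_{k+1}=\mu_{k+1}\|F_{k+1}\|^\delta$ and $k_{i+1}=k+1$, and increase $i$ by one.
5. Increase $k$ by one.

We call the iterations $k_i\le k<k_{i+1}$ the $i$-th *cycle*. Its length $s_i=k_{i+1}-k_i$ is at most $t$. Whenever $k$ and $i$ occur together, $k$ belongs to the $i$-th cycle. We set

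$$\varepsilon_k=\|F_{k_i}\|,$$

so that

$$G_k=J_{k_i},\qquad \lambda_k=\mu_{k_i}\varepsilon_k^\delta,\qquad \mu_{k_i}\ge\mu_{\min}. \tag{2.1}$$

By (1.2), $d_k$ minimizes $\varphi_k(d)=\|F_k+G_kd\|^2+\lambda_k\|d\|^2$, and

$$Pred_k=-2d_k^TG_k^TF_k-\|G_kd_k\|^2=\|G_kd_k\|^2+2\lambda_k\|d_k\|^2. \tag{2.2}$$

As in [8], the analysis concerns runs that generate an infinite sequence. In such a run all the ratios (1.3) are defined, so $d_k\ne0$ and hence $F_k\ne0$ for all $k$. By (2.2) and Step 2, $\|F_k\|$ is nonincreasing.

## 3 Local Convergence

We estimate the step and the residual that it leaves, then bound the LM parameter, and finally derive the rate. Let $N(x^*,r)$ be the closed ball with centre $x^*$ and radius $r$. The hypotheses are those of [8].

**Assumption 3.1** We have $\operatorname{dist}(x_k,X^*)\to0$, and for some $x^*\in X^*$ and $r\in(0,1)$, all but finitely many $x_k$ lie in $N(x^*,r/2)$.

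**Assumption 3.2** The map $F$ is continuously differentiable and, for some $\kappa_{lj}>0$,

$$\|J(y)-J(x)\|\le\kappa_{lj}\|y-x\|,\qquad \forall x,y\in N(x^*,r). \tag{3.1}$$

**Assumption 3.3** For some $\kappa_{leb}>0$,

$$\kappa_{leb}\operatorname{dist}(x,X^*)\le\|F(x)\|,\qquad \forall x\in N(x^*,r). \tag{3.2}$$

In the proofs, $k$ is sufficiently large. The constants in $O(\cdot)$ and the generic constant $C>0$ do not depend on $k$ or $i$. For a point $x$, we denote by $\bar x$ a nearest point of the closed set $X^*$.

The Jacobian is bounded on $N(x^*,r)$, so $F$ is Lipschitz continuous there and $\|G_k\|=O(1)$. Since $x_k$ and $\bar x_k$ lie in this ball, Assumption 3.1 gives $F_k\to0$. Using also (2.1), (3.2) and $\delta\le2$, we get

$$\kappa_{leb}\|\bar x_k-x_k\|\le\|F_k\|\le\varepsilon_k\to0,\qquad \lambda_k\ge\mu_{\min}\varepsilon_k^2. \tag{3.3}$$

For $x,y\in N(x^*,r)$, integrating $J-J_{k_i}$ along the segment from $x$ to $y$ gives

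$$\|F(y)-F(x)-G_k(y-x)\|\le\kappa_{lj}\big(\|x-x_{k_i}\|+\|y-x\|\big)\|y-x\|. \tag{3.4}$$

### 3.1 Properties of the Trial Step

**Lemma 3.4** *If Assumptions 3.1–3.3 hold, then*

$$\|d_k\|=O(\|F_k\|)\qquad\text{and}\qquad\|x_k-x_{k_i}\|=O(\varepsilon_k).$$

*Proof* Put $u=\bar x_k-x_k$ and $a_k=1+\|x_k-x_{k_i}\|/\varepsilon_k$. By (3.3) and (3.4), $\|F_k+G_ku\|=O(a_k\varepsilon_k\|u\|)$. Since $\lambda_k\|d_k\|^2\le\varphi_k(d_k)\le\varphi_k(u)$, another use of (3.3) gives

$$\|d_k\|\le\frac{\|F_k+G_ku\|}{\sqrt{\lambda_k}}+\|u\|\le Ca_k\|F_k\|.$$

If $k$ and $k+1$ are in the same cycle, it follows that

$$a_{k+1}\le a_k+\|d_k\|/\varepsilon_k\le(1+C)a_k.$$

As $a_{k_i}=1$, we obtain $a_k\le(1+C)^{t-1}$, which proves both claims. □

The next lemma is the main step. Denote the error of the linear model by

$$w_k=F(x_k+d_k)-F_k-G_kd_k.$$

**Lemma 3.5** *If Assumptions 3.1–3.3 hold, then*

$$\|w_k\|=O(\varepsilon_k\|d_k\|)\qquad\text{and}\qquad\|F(x_k+d_k)\|=O\big((\varepsilon_k+\lambda_k)\|d_k\|\big).$$

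*Proof* Put $y=x_k+d_k$ and $v=y-\bar y$, so that $\|v\|\le\|d_k\|+\|x_k-\bar x_k\|$. By Lemma 3.4 and (3.3), the points $x_k$, $y$ and $\bar y$ are within $O(\varepsilon_k)$ of $x_{k_i}$. In particular, they lie in $N(x^*,r)$. Applying (3.4) to the pairs $(x_k,y)$ and $(\bar y,y)$ gives

$$\|w_k\|=O(\varepsilon_k\|d_k\|),\qquad \|F(y)-G_kv\|=O(\varepsilon_k\|v\|).$$

Equation (1.2) says that $G_k^TF(y)=G_k^Tw_k-\lambda_kd_k$. Therefore

$$\begin{aligned}\|F(y)\|^2&=v^T(G_k^Tw_k-\lambda_kd_k)+(F(y)-G_kv)^TF(y)\\ &\le C\|v\|\big((\varepsilon_k+\lambda_k)\|d_k\|+\varepsilon_k\|F(y)\|\big).\end{aligned}$$

We may assume $F(y)\ne0$. By (3.2), $\|v\|\le\|F(y)\|/\kappa_{leb}$, so

$$\kappa_{leb}\|F(y)\|\le C(\varepsilon_k+\lambda_k)\|d_k\|+C\varepsilon_k\|F(y)\|.$$

Since $\varepsilon_k\to0$, the last term can be absorbed into the left side. □

### 3.2 Boundedness of the LM Parameter

No upper bound on $\mu_k$ or $\lambda_k$ has been used so far. We now deduce one from Lemma 3.5.

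**Lemma 3.6** *If Assumptions 3.1–3.3 hold, then $r_k\to1$. Hence, for all large $k$ and $i$,*

$$x_{k+1}=x_k+d_k,\qquad s_i=t,\qquad \mu_k=\mu_{\min},\qquad\lambda_k\le\mu_{\min}\varepsilon_k. \tag{3.5}$$

*Proof* Since $F_k=F(x_k+d_k)-w_k-G_kd_k$, Lemmas 3.4 and 3.5 give

$$\|d_k\|\le C\big(\varepsilon_k\|d_k\|+\lambda_k\|d_k\|+\|G_kd_k\|\big).$$

Once $C\varepsilon_k\le1/3$, this forces $C\lambda_k\ge1/3$ or $C\|G_kd_k\|\ge\|d_k\|/3$. In either case (2.2) yields $\|d_k\|^2=O(Pred_k)$. By (2.2) we also have $\lambda_k\|d_k\|^2\le Pred_k$. Thus, by Lemma 3.5,

$$\begin{aligned}|Ared_k-Pred_k|&=\big|\,\|w_k\|^2-2w_k^TF(x_k+d_k)\big|\\ &=O\big(\varepsilon_k(\varepsilon_k+\lambda_k)\|d_k\|^2\big)=O(\varepsilon_k\,Pred_k).\end{aligned}$$

So $r_k\to1$, and eventually $r_k>p_3>p_1>p_0$. Steps 2–4 of the algorithm then give the three equalities in (3.5). The inequality follows from (2.1) and $\delta\ge1$. □

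### 3.3 Convergence Rate of Algorithm 1

**Theorem 3.7** *If Assumptions 3.1–3.3 hold, then the sequence $\{x_k\}$ generated by Algorithm 1 converges Q-superlinearly to a solution $\hat x$ of (1.1). There is a constant $l>0$ such that, for all $i$,*

$$\|d_{k_{i+1}}\|\le l\,\|d_{k_i}\|^{s_i+1}\qquad\text{and}\qquad\|x_{k_{i+1}}-\hat x\|\le l\,\|x_{k_i}-\hat x\|^{s_i+1}. \tag{3.6}$$

*Moreover, $s_i=t$ for all large $i$, so $\{x_{k_i}\}$ converges with Q-order at least $t+1$.*

*Proof* Apply Lemma 3.4 at $k+1$, and then Lemma 3.5 and (3.5) at $k$. Whether or not $k+1$ starts a new cycle, this gives

$$\|d_{k+1}\|=O(\|F_{k+1}\|)=O(\varepsilon_k\|d_k\|). \tag{3.7}$$

Hence $\|d_{k+1}\|/\|d_k\|\to0$, and so $\sum_{j>k}\|d_j\|=o(\|d_k\|)$. As all late steps are accepted, $x_k$ converges to a point $\hat x$, with $\hat x-x_k=d_k+\sum_{j>k}d_j$. Thus $F(\hat x)=\lim F_k=0$ and

$$\frac{\|x_k-\hat x\|}{\|d_k\|}\to1. \tag{3.8}$$

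By (3.7) and (3.8), $\|x_{k+1}-\hat x\|/\|x_k-\hat x\|\to0$, which is Q-superlinear convergence.

The Lipschitz continuity of $F$ and (3.8) give $\varepsilon_k=\|F(x_{k_i})-F(\hat x)\|=O(\|d_{k_i}\|)$. So (3.7) becomes

$$\|d_{k+1}\|\le C\|d_{k_i}\|\,\|d_k\|,\qquad k_i\le k<k_{i+1}.$$

Multiplying these $s_i\le t$ inequalities proves the first bound in (3.6) for large $i$, and (3.8) turns it into the second. Enlarging $l$ covers the finitely many remaining $i$, because $d_{k_i}\ne0$ and $x_{k_i}\neq\hat x$. The assertion about $s_i$ is part of (3.5). □

**Remark 3.8** The two bounds in (3.6) are (3.40) and (3.48) of [8], so the theorem contains [8, Theorem 3.7] in full. In [8], the limit of the ratios and the Q-superlinear estimate are derived along the indices $k_i$. Here both hold along the whole sequence. In particular, Lemma 3.6 covers the last step of each cycle, where the updating rules alone do not prevent an increase of $\mu_k$.

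## 4 Conclusion

Under Assumptions 3.1–3.3, the convergence rate of the adaptive multi-step LM method follows from two estimates: the step is bounded by a multiple of the residual, and the residual at the trial point satisfies (1.4). Their proofs use only the equations defining the step, the mean value inequality and the error bound. Each restriction on the exponent enters once: $\delta\le2$ bounds the step, and $\delta\ge1$ makes the factor in (1.4) of order $\|F_{k_i}\|$. The same estimates show that the algorithm eventually takes exactly $t$ accepted steps with each Jacobian.
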